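# Relative Error Stability: no Borel Criterion for the Existence of Smooth Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system is relatively error stable (RES) if its error output decays for as long as the state stays in a given open region. Ingalls, Sontag and Wang characterized this property, and its special case of stability in three measures (SIT), by lower semicontinuous Lyapunov functions, and raised the question of smoothness.

We show that lower semicontinuity cannot be improved to continuity, and that no Borel condition identifies the systems for which it can. The examples are linear systems of fixed dimension with a bounded disturbance, a piecewise affine error and a nonconvex polyhedral region. All of them satisfy one explicit RES estimate, even on the closure of the region. Each has either a $C^\infty$ Lyapunov function or none that is continuous on the region. For rational data, the first alternative is $\Sigma^1_1$-complete. When one coefficient is allowed to be real, it holds on a non-Borel set of values. One rational example has a smooth Lyapunov function, but none with a computable bound on the growth of its gradient. The completeness and non-Borel statements extend to SIT-Lyapunov functions which are continuous on the whole state space, even when the gain may be chosen freely.

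## 1 Introduction

Converse Lyapunov theorems turn estimates on trajectories into smooth functions. For forward complete, locally Lipschitz differential inclusions, Teel and Praly [15] obtained such a function from any $\mathcal{KL}$ estimate involving two continuous measures of the state. In the study of detectability, however, the estimate is available only while the error dominates a measurement, and trajectories may leave the region where this is so.

Ingalls, Sontag and Wang [9] formalized this situation as *relative error stability* (RES) and *stability in three measures* (SIT), in the course of their work on measurement to error stability (MES). They proved that RES and SIT are each equivalent to the existence of a lower semicontinuous Lyapunov function, and listed smoothness among the remaining problems (see also [8]).

In related settings, regularity is obtained from a margin. When the error is the whole state, Krichman, Sontag and Wang [11] construct a smooth function after enlarging the gain; see [5] for a nonsmooth counterpart in infinite dimensions. For input to state dynamical stability, Grüne [6] obtains discontinuous functions with exact gains and continuous ones with a small loss. For hybrid systems, which include state constrained inclusions, Cai, Teel and Goebel [4] show that a smooth function exists exactly when the estimate survives some state dependent perturbation. That criterion quantifies over an unknown function, as does the existence of a Lyapunov function itself.

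One might therefore look for an $\varepsilon$–$\delta$ condition on trajectories, somewhat stronger than RES, which is equivalent to the existence of a smooth Lyapunov function. This paper shows that there is none, even for linear dynamics with a bounded disturbance, a polyhedral region and a piecewise affine error. Such conditions define Borel sets of systems, whereas the systems with a smooth Lyapunov function form a complete analytic set. Lower bounds such as those of [1] concern restricted classes of Lyapunov functions. Here every continuous function is allowed, and stability is known in advance.

The proof draws on several older ideas. A continuous Lyapunov function is monotone along chains of limits of trajectories, a fact underlying the prolongations of Auslander and Seibert [3]. Staggered obstacles, which stop every trajectory but let perturbed ones through, are familiar from the theory of stable causality [7, §6.4]. Counter machines have been simulated with polyhedral data in [2] and [12]. The new step is to make the modulus of continuity of a Lyapunov function prescribe the waiting times of a simulated machine. These times then bound a branch of a given tree.

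## 2 Basic Definitions and Notations

We work with systems

$$\dot x\in F(x),\qquad y=h(x),\qquad w=g(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $F$ is locally Lipschitz with nonempty compact convex values, the inclusion is forward complete, and the error $h$ and measurement $g$ are locally Lipschitz. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $\mathcal B$ is the closed unit ball. The classes $\mathcal K$, $\mathcal K_\infty$, $\mathcal{KL}$ have their usual meaning, and $\mathbb N=\{0,1,\dots\}$. A *backward solution* is a solution of $\dot x\in-F(x)$.

The inclusion is *linear* if $F(x)=Ax+U$ for a matrix $A$ and a compact box $U$. An open set is *polyhedral* if it is a finite union of sets, each given by finitely many strict affine inequalities.

We will use the following form of [15, Theorems 1 and 2].

**Proposition 2.1** Let $G$ be an open subset of a Euclidean space and let $\widetilde F$ be locally Lipschitz on $G$ with nonempty compact convex values. Suppose that all maximal solutions of $\dot x\in\widetilde F(x)$ exist in $G$ for all $t\ge0$ and satisfy $\omega_1(x(t))\le\beta(\omega_2(x(0)),t)$, where $\beta\in\mathcal{KL}$ and $\omega_1,\omega_2:G\to\mathbb R_{\ge0}$ are continuous. Then there are $W\in C^\infty(G)$ and $\alpha_1,\alpha_2\in\mathcal K_\infty$ with

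$$\alpha_1(\omega_1(\xi))\le W(\xi)\le\alpha_2(\omega_2(\xi)),\qquad \nabla W(\xi)\cdot\nu\le-W(\xi)$$

for all $\xi\in G$ and $\nu\in\widetilde F(\xi)$. □

### 2.1 Trees

A *tree* is a set of finite sequences of natural numbers which is closed under initial segments. A *branch* is an infinite sequence all of whose initial segments are in the tree. Trees form a compact metrizable space under pointwise convergence of their indicator functions.

A subset of $\mathbb N$ is $\Sigma^1_1$ if it is defined by an existential quantifier over functions followed by an arithmetical condition. It is *$\Sigma^1_1$-complete* if, in addition, every $\Sigma^1_1$ set reduces to it computably. Such a set lies outside the arithmetical hierarchy, and in particular is undecidable. Of the *hyperarithmetical* functions we need only that they include the computable ones and are closed under relative computability and the Turing jump.

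**Proposition 2.2**

1. ([10, Theorem 27.1]) The trees having a branch form a complete analytic set, which is therefore not Borel.
2. (Kleene; see [14, Chapter 16]) There is a sequence of trees $T_N$, with membership decidable uniformly in $N$, for which $\{N: T_N\text{ has a branch}\}$ is $\Sigma^1_1$-complete, and such that some $T_N$ has a branch but no hyperarithmetical branch. □

## 3 Stability Properties and Lyapunov Functions

The following notions are those of [9], with the Euclidean norm as the measure of the state.

**Definition 3.1** System (1) is *RES on a set $S$*, with bound $\beta\in\mathcal{KL}$, if every solution $x:[0,\tau]\to S$ satisfies $|y(t)|\le\beta(|x(0)|,t)$ on $[0,\tau]$. It has the *SIT property with gain* $\rho\in\mathcal K$ if it is RES on $\{\xi:|h(\xi)|>\rho(|g(\xi)|)\}$.

For open $S$, this is called RES with respect to $\mathbb R^n\setminus S$ in [9].

**Definition 3.2** Let $E$ be open. A lower semicontinuous $V:\mathbb R^n\to\mathbb R_{\ge0}$ is a *RES-Lyapunov function on $E$* if there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ and a continuous positive definite $\alpha_3$ such that, at each $\xi\in E$,

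$$\alpha_1(|h(\xi)|)\le V(\xi)\le\alpha_2(|\xi|) \tag{2}$$

and $\zeta\cdot\nu\le-\alpha_3(V(\xi))$ for all $\nu\in F(\xi)$ and all viscosity subgradients $\zeta$ of $V$ at $\xi$. It has *exponential decay* if $\alpha_3$ is the identity. When $E=\{|h|>\rho(|g|)\}$, it is a *SIT-Lyapunov function with gain $\rho$*.

We apply the decrease condition only to functions continuous on $E$, and only in its integral form [9, (9)]. After decreasing $\alpha_3$ if necessary, every backward solution $x:[0,\tau]\to E$ satisfies

$$V(x(\tau))\ge V(x(0))+\int_0^\tau\alpha_3(V(x(t)))\,dt. \tag{3}$$

By [9, Theorem 1], a system is RES on an open set if and only if it has a RES-Lyapunov function there. A small example shows how continuity can fail.

**Example 3.3** Consider the observable system

$$\dot x_1=-x_2,\quad\dot x_2=x_1,\quad\dot x_3=0,\qquad y=x,\quad w=x_1+x_3.$$

For $\rho(s)=s$ the region is $E=\{x_2^2>2x_1x_3\}$. Every solution has constant norm and, within time $2\pi$, meets the set $\{x_2=0,\ x_1x_3\ge0\}$, which lies outside $E$. So SIT holds with $\beta(s,t)=se^{2\pi-t}$.

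Let $V$ be a SIT-Lyapunov function with this gain, continuous on $E$, and let $\mu>0$ be the minimum of $\alpha_3$ on $[\alpha_1(1),\alpha_2(2)]$. For $0<s\le1$, the solution $(\cos t,\sin t,s)$ lies in $E$ on $[\pi/2,3\pi/2]$, and $(\cos t,\sin t,-s)$ does so on $[3\pi/2,5\pi/2]$. Hence

$$V(0,-1,s)\le V(0,1,s)-\pi\mu,\qquad V(0,1,-s)\le V(0,-1,-s)-\pi\mu.$$

Since $(0,\pm1,0)\in E$, letting $s\to0$ gives a contradiction. □

In this example the estimate fails on the closure $\overline E$, which contains a periodic orbit. Our main results show that neither this defect nor any other Borel condition accounts for the obstruction in general. Put

$$\beta_0(s,t):=s\,e^{4s+20-t}.$$

Call a system *regular on $E$* if it has an exponential decay RES-Lyapunov function on $E$ which belongs to $C^\infty(\mathbb R^n)$. Call it *singular on $E$* if none of its RES-Lyapunov functions on $E$ is continuous on $E$.

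**Theorem 1** *There are a linear inclusion, a polyhedral open set $E$, and a computable sequence of scalar piecewise affine errors $h_N$, all with rational coefficients, such that:*

1. *For each $N$, the system is RES on $\overline E$ with bound $\beta_0$, and is either regular or singular on $E$.*
2. *The set of $N$ for which it is regular is $\Sigma^1_1$-complete.*
3. *For some $N$ it is regular, but no RES-Lyapunov function $V$ on $E$ which is $C^1$ on $E$ satisfies*
$$|\nabla V(\xi)|\le\Lambda(k)\qquad\text{for all }k\in\mathbb N,\ \xi\in E,\ |\xi|_\infty\le k, \tag{4}$$
*with a computable, or even hyperarithmetical, function $\Lambda:\mathbb N\to\mathbb N$.*

**Theorem 2** *There are a rational linear inclusion, a rational piecewise affine error, a compact set $C\subset[0,1]$, and polyhedral open sets $E_a$, defined by fixed inequalities whose coefficients are rational or equal to $\pm a$, such that:*

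1. *For each $a\in C$, the system is RES on $\overline{E_a}$ with bound $\beta_0$, and is either regular or singular on $E_a$.*
2. *The set of $a\in C$ for which it is regular is complete analytic, and hence not Borel.*

For the SIT property, the freedom to change the gain does not remove the difficulty.

**Corollary 3.4** *Each system of Theorems 1 and 2 gives rise to a linear inclusion with one more state variable, a piecewise affine error and zero measurement, which has the SIT property with every gain. In the regular case, the new system has a $C^\infty$ exponential decay SIT-Lyapunov function with every gain. In the singular case, it has no SIT-Lyapunov function, with any gain, which is continuous on the whole state space.*

**Remark 3.5** We make precise what Theorem 2 excludes. For nonnegative rationals $s,t_1,t_2,\kappa$, let $M_a(s,t_1,t_2,\kappa)$ be the supremum of $|y(t)|$ over $t\in[t_1,t_2]$ and over solutions of $\dot x\in F(x)+\kappa\mathcal B$ with $|x(0)|\le s$ and $x([0,t])\subset E_a+\kappa\mathcal B$, where $\sup\emptyset=0$. The set $\{(a,\xi):\xi\in E_a+\kappa\mathcal B\}$ is open, so $M_a$ is lower semicontinuous in $a$.

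Any condition built from comparisons of these quantities with rationals, using Boolean operations and countable quantifiers, thus defines a Borel set. No such condition characterizes the existence of a continuous, or of a smooth, RES-Lyapunov function.

The lower bound is also optimal. In a family parametrized by the coefficients of its linear, polyhedral and piecewise affine data, regularity is the projection of a closed condition on the parameter and on $(V,\alpha_1,\alpha_2)\in C^\infty(\mathbb R^n)\times\mathcal K_\infty^2$. It is therefore always analytic. □

## 4 Construction of the Systems

We associate a system with a tree $T$. It will be regular if $T$ has a branch and singular otherwise.

### 4.1 A Counter Program

A *program* has finitely many states, counters with values in $\mathbb N$, and instructions. An instruction leads from one state to a different state. It may also do one of the following: increment a counter, decrement a positive counter, or test that a counter is zero. Such programs can carry out any algorithm [13]. By inserting intermediate states, we arrange that no two instructions have the same source and target.

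The program needs to decide membership in $T$. For Theorem 1 we take $T=T_N$ and place $N$ in a counter at the start, so one program serves for all $N$.

For Theorem 2, enumerate the finite sequences computably. Let $d_i=1$ if the $i$-th sequence is in $T$, and $d_i=0$ otherwise, and put

$$a=a(T):=\sum_{i\ge1}2d_i3^{-i}.$$

This is a homeomorphism of the space of trees onto a compact set $C\subset[0,1]$. We allow two further tests on counters $c_1,c_2$, namely $\pm(ac_2-c_1)\ge0$. Having found $d_1,\dots,d_{i-1}$, the program sets

$$c_2=2\cdot3^i,\qquad c_1=3+c_2\sum_{l<i}2d_l3^{-l}.$$

Then $ac_2-c_1$ lies in $[-3,-1]$ if $d_i=0$ and in $[1,3]$ if $d_i=1$, so the tests determine $d_i$. They are used in no other way.

In both cases the program begins with an instruction which only changes the state. It then performs the following *round* for $l=0,1,2,\dots$

1. Execute a distinguished instruction, called $\mathsf{open}$.
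2. Go $n_l$ times around a waiting loop of two instructions, counting the turns. The number $n_l$ is chosen freely.
3. Leave the loop by a distinguished instruction, called $\mathsf{close}$.
4. Decide whether $T$ contains a sequence $(b_0,\dots,b_l)$ with $b_i\le n_i$ for all $i\le l$. If it does not, *halt*.

To halt means to enter a cycle of two instructions which only change the state, and to repeat it forever. The instructions $\mathsf{open}$ and $\mathsf{close}$ also only change the state. All instructions other than $\mathsf{open}$ and $\mathsf{close}$ are called *ordinary*. Stage 4 is a terminating deterministic computation of at least one instruction. A *run* is a finite or infinite sequence $j_0,j_1,\dots$ of instructions executable in succession from the initial configuration.

**Lemma 4.1**

1. If $T$ has a branch, there is a strictly increasing $f:\mathbb N\to\mathbb N$ such that every run which halts has $j_i=\mathsf{open}$ and $j_k=\mathsf{close}$ for some $i<k\le f(i)$.
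2. If a run completes infinitely many rounds, then $T$ has a branch. If $T$ is computable, a branch is computable from the Turing jump of $(n_l)$.

*Proof.* Let $b$ be a branch and set $f(i)=i+1+2\max_{l\le i}b_l$. A run which halts has $n_l<b_l$ in some round $l$. That round opens at a step $i\ge l$ and closes at step $i+1+2n_l\le f(i)$.

For the second statement, the sequences in $T$ bounded termwise by $(n_l)$ form an infinite, finitely branching tree. König's lemma gives a branch. When $T$ is computable, the jump of $(n_l)$ decides whether a node of this subtree has extensions of every length, and so computes its leftmost branch. ∎

We next write the program in vector form. Add a counter for each state, equal to $1$ for the current state and $0$ for the others. Add also a step counter $c_0$, initially zero, which is incremented by every instruction outside the halting cycle.

A configuration is now a vector $c\in\mathbb N^m$, and the initial one is denoted $c^0$. Instruction $j$ adds a vector $\Delta_j\in\{-1,0,1\}^m$, and these vectors are distinct. Its test has the form $\lambda_j(c)\ge0$, where the linear functional $\lambda_j(c)$ is $0$, $-c_i$ or $\pm(ac_2-c_1)$. Tests do not alter the counters being tested, so

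$$\lambda_j(\Delta_j)=0,\qquad|\lambda_j(z)|\le2|z|_\infty. \tag{5}$$

The inequality $c+\Delta_j\ge0$ forces the source of $j$ to be the current state, and a test which fails does so by at least $1$. Hence, at every reachable configuration $c$,

$$j\text{ is executable}\iff c+\Delta_j\ge0\ \text{ and }\ \lambda_j(c)>-1. \tag{6}$$

### 4.2 The Linear Inclusion

The state is $x=(p,q,z,v,\varepsilon,r)\in\mathbb R^{2m+4}$, where $z,v\in\mathbb R^m$ are indexed like the counters. The program will run in reverse time. Accordingly, we define the inclusion by requiring that its **backward** solutions satisfy

$$\dot p=-q,\quad\dot q=p,\quad\dot z=v,\quad\dot v\in[-1,1]^m,\quad\dot\varepsilon=-\varepsilon,\quad\dot r\in[-1,0]. \tag{7}$$

Each half turn of $(p,q)$ will execute one instruction. The vector $z$ holds the counters, and $\varepsilon$ is a tolerance. For $\kappa=1,2$ and each instruction $j$, let

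$$P_j^\kappa:=\Big\{x:\ \big|v-|q|\Delta_j\big|_\infty<\kappa\varepsilon,\quad z_i>-\tfrac\kappa4\ \text{for all }i,\quad\lambda_j(z)>-\tfrac\kappa4\Big\}.$$

Set $E_j:=P_j^1$ for ordinary $j$, and

$$E_{\mathsf{open}}:=P^1_{\mathsf{open}}\cap\{r<0\},\qquad E_{\mathsf{close}}:=P^1_{\mathsf{close}}\cap\{r>\varepsilon\},\qquad E:=\bigcup_jE_j.$$

A strict upper bound on $|q|$ is a conjunction of two strict affine inequalities, and a strict lower bound is a disjunction of two. Thus $E$ is open and polyhedral. Finally, put

$$\eta:=\frac1{1000\,|c^0|_\infty},\qquad x_*:=(\tfrac12,0,c^0,0,\eta,0),\qquad h(x):=\max\{0,\ \tfrac\eta4-|x-x_*|_\infty\}.$$

The set $\{h>0\}$ lies in $E_j$ for the initial instruction $j$, and hence in $E$. In the setting of Theorem 1 only $h$ depends on $N$. In that of Theorem 2 only $E$ depends on $a$.

Since $r$ cannot increase in (7), no backward solution can pass from $\mathsf{open}$ to $\mathsf{close}$. An arbitrarily small upward jump in $r$ makes the passage possible, provided the program waits until $\varepsilon$ is smaller than the jump.

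### 4.3 Stability

We first show that backward solutions issuing from $\{h>0\}$ follow the program.

**Lemma 4.2** Let $x:[0,\tau]\to\bigcup_jP_j^2$ be a backward solution with $h(x(0))>0$. There are a run $j_0,\dots,j_{K-1}$, possibly empty, and times $s_k\in[k\pi,(k+1)\pi]\cap[0,\tau]$, such that $x(s_k)\in P_j^2$ only for $j=j_k$. If this run does not halt, then

$$z_0(\tau)\ge\tau/4-5. \tag{8}$$

*Proof.* From $|x(0)-x_*|_\infty<\eta/4$ we obtain

$$q(t)=R\sin(t-t_0),\quad|2R-1|\le\eta,\quad|t_0|\le\eta,\qquad\tfrac34\eta e^{-t}\le\varepsilon(t)\le\tfrac54\eta e^{-t}. \tag{9}$$

In particular $|v|_\infty\le|q|+2\varepsilon\le1$ throughout. Let $t_k=t_0+k\pi$ and $s_k=t_k+\pi/2$, and let $K$ be the number of $k\ge1$ with $t_k\le\tau$.

Fix $k<K$. On $I_k:=[t_k,t_{k+1}]\cap[0,\tau]$ we have $2\varepsilon\le\theta_k:=3\eta e^{-k\pi}$. The times in $I_k$ at which $|q|\ge2\theta_k$ form an interval containing $s_k$. On this interval the open conditions $|v-|q|\Delta_j|_\infty<2\varepsilon$ are mutually exclusive, because distinct $\Delta_j$ are at distance at least $1$. One of them holds at each time. By connectedness the same one, with index $j_k$ say, holds on the whole interval. Elsewhere on $I_k$ we have $|q|<2\theta_k$ and $|v|_\infty\le3\theta_k$. Therefore

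$$\big|v-|q|\Delta_{j_k}\big|_\infty\le5\theta_k\quad\text{on }I_k.$$

Let $c^{k+1}:=c^k+\Delta_{j_k}\in\mathbb Z^m$. The integral of $|q|$ is $2R$ over a half turn and $R$ over its first half. Integrating $\dot z=v$, we see that both

$$|z(t_{k+1})-2Rc^{k+1}|_\infty\qquad\text{and}\qquad|z(s_k)-2Rc^k-R\Delta_{j_k}|_\infty$$

are at most

$$|z(0)-2Rc^0|_\infty+\eta+5\pi\sum_{i\ge0}\theta_i\ \le\ \frac2{1000}+\eta+50\eta\ <\ \frac1{10}.$$

The middle term $\eta$ accounts for the interval between $0$ and $t_0$.

All entries of $z(t_{k+1})$ exceed $-1/2$. Thus the entries of the integer vector $c^{k+1}$ exceed $-1$, and $c^{k+1}\ge0$. Also $x(s_k)\in P^2_{j_k}$, so (5) gives $2R\lambda_{j_k}(c^k)>-\frac12-\frac2{10}$, whence $\lambda_{j_k}(c^k)>-1$. By (6) and induction, $j_0,\dots,j_{K-1}$ is a run.

Finally, $\tau<(K+1)\pi+\eta$. If $K=0$, then (8) follows from $z_0(\tau)>-1/2$. If $K\ge1$ and the run does not halt, then $c_0^K=K$, and

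$$z_0(\tau)\ge z_0(t_K)-\pi\ge2RK-\tfrac1{10}-\pi\ge\tau/4-5.$$

∎

**Lemma 4.3** Suppose that (8) holds for every backward solution $x:[0,\tau]\to S$ with $h(x(0))>0$. Then the system is RES on $S$ with bound $\beta_0$.

*Proof.* Let $x:[0,t]\to S$ be a forward solution with $y(t)>0$. Applying (8) to its time reversal gives $t\le4|x(0)|+20$. Since $p^2+q^2$ is constant and $p(t)>1/4$, we also have $y(t)\le\eta/4\le|x(0)|$. Hence $y(t)\le\beta_0(|x(0)|,t)$. ∎

**Proposition 4.4** Whether or not $T$ has a branch, the system is RES on $\overline E$ with bound $\beta_0$.

*Proof.* Consider a backward solution in $\overline E$ with $h(x(0))>0$. It has $\varepsilon>0$, and $\overline{E_j}\cap\{\varepsilon>0\}\subset P_j^2$. So Lemma 4.2 applies, and $x(s_k)\in\overline{E_{j_k}}$ for each $k<K$. If the run halted, there would be $i<k$ with $j_i=\mathsf{open}$ and $j_k=\mathsf{close}$. This would give

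$$0<\varepsilon(s_k)\le r(s_k)\le r(s_i)\le0.$$

Thus (8) holds, and Lemma 4.3 applies. ∎

## 5 Proof of Theorems 1 and 2

### 5.1 Sufficiency

We show that a branch suffices for regularity. The first lemma is a version of the idea, used in [11], of cutting off the problem in a collar around the region.

**Lemma 5.1** Let $E$ be open. If system (1) is RES on an open set $E^+\supset\overline E$, then it is regular on $E$.

*Proof.* Choose a smooth $\chi:\mathbb R^n\to[0,1]$ equal to $1$ on $\overline E$ and to $0$ outside $E^+$. The function $\psi(\xi):=\max_{\nu\in F(\xi)}|\nabla\chi(\xi)\cdot\nu|$ is locally Lipschitz and vanishes on $E$. On $G=\mathbb R^n\times(0,\infty)$ consider the forward complete inclusion

$$\dot x\in F(x),\qquad\dot\sigma=\psi(x),$$

with measures

$$\omega_1(x,\sigma)=|h(x)|\max\{0,\chi(x)-\sigma\},\qquad\omega_2(x,\sigma)=|x|.$$

Along solutions, $\chi(x)-\sigma$ is nonincreasing. So if $\omega_1>0$ at time $t$, then $\chi(x)>0$ on $[0,t]$, and $x$ stays in $E^+$ during that interval. It follows that $\omega_1(x(t),\sigma(t))\le\beta(|x(0)|,t)$ for all solutions, where $\beta$ is the RES bound on $E^+$.

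Let $W$ be given by Proposition 2.1 and put $V(\xi):=W(\xi,1/2)$. On $E$ we have $\chi=1$ and $\psi=0$. Hence $\alpha_1(|h(\xi)|/2)\le V(\xi)\le\alpha_2(|\xi|)$ and $\nabla V(\xi)\cdot\nu\le-V(\xi)$ for all $\xi\in E$ and $\nu\in F(\xi)$. ∎

**Proposition 5.2** If $T$ has a branch, the system of Section 4 is regular on $E$.

*Proof.* Take $f$ from Lemma 4.1 and choose, by interpolation, $\delta\in\mathcal K$ with

$$\delta(2\eta e^{-i\pi})=\tfrac\eta4e^{-(f(i)+1)\pi}\qquad\forall i\in\mathbb N.$$

Let $E_j^+:=P_j^2$ for ordinary $j$, and

$$E^+_{\mathsf{open}}:=P^2_{\mathsf{open}}\cap\{r<\delta(\varepsilon)\},\qquad E^+_{\mathsf{close}}:=P^2_{\mathsf{close}}\cap\{r>\varepsilon/2\}.$$

These open sets cover $\overline E\cap\{\varepsilon>0\}$. The remaining points of $\overline E$ have $\varepsilon=0$ and belong to the open set

$$Z:=\{x:\varepsilon<\tfrac\eta2e^{-4(z_0+5)}\}.$$

Thus $E^+:=Z\cup\bigcup_jE_j^+$ is a neighbourhood of $\overline E$.

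Consider first a backward solution $x:[0,\tau]\to\bigcup_jE_j^+$ with $h(x(0))>0$, and its run from Lemma 4.2. Then $x(s_k)\in E^+_{j_k}$ for each $k<K$. If $j_i=\mathsf{open}$ and $j_k=\mathsf{close}$ with $i<k$, then by (9)

$$\tfrac\eta4e^{-(k+1)\pi}\le\tfrac12\varepsilon(s_k)<r(s_k)\le r(s_i)<\delta(\varepsilon(s_i))\le\tfrac\eta4e^{-(f(i)+1)\pi}.$$

So $k>f(i)$. By Lemma 4.1 the run does not halt, and (8) holds. Consequently

$$\varepsilon(\tau)\ge\tfrac34\eta e^{-\tau}\ge\tfrac34\eta e^{-4(z_0(\tau)+5)},$$

which shows that $x(\tau)\notin\overline Z$.

Now take any backward solution in $E^+$ with $h(x(0))>0$. It starts outside $\overline Z$. If it first met $\overline Z$ at a time $\tau'$, it would avoid the open set $Z$ on $[0,\tau']$. It would then lie in $\bigcup_jE_j^+$ on that interval, contradicting the previous paragraph. So it never meets $Z$, and it satisfies (8). Lemmas 4.3 and 5.1 complete the proof. ∎

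### 5.2 Necessity

**Proposition 5.3** Suppose that a continuous $V:E\to\mathbb R_{\ge0}$ satisfies (2) and (3) for the system of Section 4. Then some run completes infinitely many rounds, and so $T$ has a branch. If moreover $T$ is computable and $V$ is $C^1$ and satisfies (4), the waiting numbers $(n_l)$ of this run can be chosen computable from $\Lambda$.

*Proof.* Given a run with configurations $c^k$, define its *nominal motion* on $[k\pi,(k+1)\pi]$ by

$$p=\tfrac12\cos t,\quad q=\tfrac12\sin t,\quad v=|q|\Delta_{j_k},\quad z=c^k+\Delta_{j_k}\int_{k\pi}^t|q|,\quad\varepsilon=\eta e^{-t}.$$

Together with any absolutely continuous $r(\cdot)$ satisfying $\dot r\in[-1,0]$, this is a backward solution. It lies in $P^1_{j_k}$ on the whole closed interval, since $z$ moves on the segment from $c^k$ to $c^{k+1}$ and $\lambda_{j_k}(z)=\lambda_{j_k}(c^k)\ge0$. Write

$$\xi_k(s):=\big(\tfrac12(-1)^k,\,0,\,c^k,\,0,\,\eta e^{-k\pi},\,s\big)$$

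for its position at time $k\pi$ when $r=s$. If an ordinary instruction has led to $c^k$, or is executable at $c^k$, then $\xi_k(s)\in E$ for every $s$.

Let $\mu:=\alpha_1(\eta/4)/2$. Since $\xi_0(0)=x_*$, we have $V(\xi_0(0))\ge2\mu$. We construct a run along which $V$ stays above $\mu$. Except as specified below, ordinary instructions are followed with $r=0$, and by (3) they do not decrease $V$.

Suppose round $l$ opens at step $i$, with $V(\xi_i(0))>\mu$. For $s>0$, the nominal motion of this step with $r\equiv-s$ lies in $E_{\mathsf{open}}$. Therefore $V(\xi_{i+1}(-s))\ge V(\xi_i(-s))$. The preceding instruction was ordinary, and the waiting loop is available next, so $\xi_i(0)$ and $\xi_{i+1}(0)$ are in $E$. Letting $s\to0$ gives

$$V(\xi_{i+1}(0))\ge V(\xi_i(0))>\mu.$$

By continuity there is an integer $n_l\ge1$ with

$$V(\xi_{i+1}(1/n_l))>\mu. \tag{10}$$

Starting from $\xi_{i+1}(1/n_l)$, go $n_l$ times around the waiting loop and execute $\mathsf{close}$, keeping $r\equiv1/n_l$. During $\mathsf{close}$ we have $t\ge n_l$, so $\varepsilon\le e^{-n_l}<r$ and the motion lies in $E$. The next instruction is ordinary, and during it we lower $r$ to $0$ at a constant rate. By (3) we arrive at a point $\xi_k(0)$ with

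$$V(\xi_k(0))\ge V(\xi_{i+1}(1/n_l))>\mu,$$

and the construction continues.

Suppose this run halts. From then on the counters are bounded, so the nominal motion with $r=0$ is a bounded backward solution in $E$ defined for all later times. By (2), the values of $V$ along it lie in a compact subinterval of $[\mu,\infty)$. On that interval $\alpha_3$ has a positive minimum, so (3) forces $V\to\infty$, a contradiction. Since every wait is finite, the run completes infinitely many rounds. Lemma 4.1 gives a branch.

Assume now that $T$ is computable and (4) holds. Fix an integer $M\ge1/\mu$. When round $l$ opens at step $i$, choose

$$n_l:=2^{l+2}M\big(1+\Lambda(i+1+|c^0|_\infty)\big).$$

The segment from $\xi_{i+1}(0)$ to $\xi_{i+1}(1/n_l)$ lies in $E$, and its points have maximum norm at most $i+1+|c^0|_\infty$. So $V$ drops along it by at most $2^{-l-2}\mu$. These are the only losses in the construction, and they total at most $\mu/2$. As $V$ starts at $2\mu$ or more, (10) holds in every round. The sequence $(n_l)$ is computed from $\Lambda$ by simulating the program. ∎

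### 5.3 Conclusion of the Proofs

*Proof.* (Theorems 1 and 2) Proposition 4.4 gives the RES estimate. By Propositions 5.2 and 5.3, the system is regular if $T$ has a branch and singular otherwise. The second statement of each theorem now follows from Proposition 2.2, using for Theorem 2 that $T\mapsto a(T)$ is a homeomorphism onto $C$.

For the third statement of Theorem 1, choose $N$ so that $T_N$ has a branch but no hyperarithmetical one. The system is regular. If (4) held with a hyperarithmetical $\Lambda$, Proposition 5.3 and Lemma 4.1 would give a branch computable from the jump of $\Lambda$. That branch would be hyperarithmetical, a contradiction. ∎

*Proof.* (Corollary 3.4) Write $E=\bigcup_i\bigcap_k\{L_{ik}>0\}$ with finitely many affine functions $L_{ik}$, and set $\varphi:=\max\{0,\max_i\min_kL_{ik}\}$. Adjoin a scalar state with forward dynamics $\dot u=-u$. Take the measurement to be zero and the error to be

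$$H(x,u):=h(x)+\min\{\varphi(x),|u|\}.$$

For every gain, the error dominates the measurement exactly on $\{H>0\}$, and

$$E\times(\mathbb R\setminus\{0\})\subset\{H>0\}\subset E\times\mathbb R.$$

Since $H\le h+|u|$, the SIT property holds with bound $\beta_0(s,t)+se^{-t}$.

In the regular case, let $V$ be a smooth exponential decay RES-Lyapunov function and put $W(x,u):=V(x)+u^2$. On $E\times\mathbb R$ we have $\dot W\le-W$ and

$$\min\{\alpha_1(H/2),(H/2)^2\}\le W\le\alpha_2(|(x,u)|)+|(x,u)|^2.$$

So $W$ is the required function.

Conversely, let $W$ be a SIT-Lyapunov function, with any gain, which is continuous on $\mathbb R^{n+1}$. Each point of $E$, and each backward solution in $E$ on a compact interval, lifts to $\{H>0\}$ with an arbitrary nonzero initial value of $u$. Letting this value tend to zero shows that $W(\cdot,0)$ satisfies (2) and (3) on $E$. By Propositions 5.3 and 5.2, the original system is regular. ∎

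## 6 Discussion

The characterizations of RES and SIT in [9] are sharp in their regularity. Lemma 5.1 and Theorem 1 locate the boundary closely: an estimate on any neighbourhood of $\overline E$ yields a $C^\infty$ Lyapunov function, while an estimate on $\overline E$ itself need not yield a continuous one. In the examples, finding a suitable neighbourhood amounts to bounding a branch of a tree. Thus, in this setting, the quantifier over functions in a robustness criterion cannot be replaced by quantifiers over integers.

These results do not rule out a smooth characterization of MES, as sought in [8], because MES allows one to enlarge the gain and may thereby supply a margin. The main construction also uses disturbances, an unbounded region, and a fixed but large dimension which we have not estimated. Example 3.3 shows that continuity already fails for a linear differential equation in dimension three. The smallest dimension in which the polyhedral problem is non-Borel is left open.

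## References

[1] A. A. Ahmadi and R. Jungers, Lower bounds on complexity of Lyapunov functions for switched linear systems, arXiv:1504.03761.

[2] E. Asarin, O. Maler and A. Pnueli, Reachability analysis of dynamical systems having piecewise-constant derivatives, *Theoret. Comput. Sci.* 138 (1995).

[3] J. Auslander and P. Seibert, Prolongations and stability in dynamical systems, *Ann. Inst. Fourier* 14 (1964).

[4] C. Cai, A. R. Teel and R. Goebel, Smooth Lyapunov functions for hybrid systems, Part I: Existence is equivalent to robustness, *IEEE Trans. Automat. Control* 52 (2007).

[5] Q. Chen, A. Mironchenko and F. Wirth, Lyapunov theory for output-to-state stability of nonlinear infinite-dimensional systems, arXiv:2611.26501.

[6] L. Grüne, Input-to-state dynamical stability and its Lyapunov function characterization, *IEEE Trans. Automat. Control* 47 (2002).

[7] S. W. Hawking and G. F. R. Ellis, *The Large Scale Structure of Space-Time*, Cambridge University Press, 1973.

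[8] B. P. Ingalls and E. D. Sontag, Smooth Lyapunov characterization of measurement to error stability, in *Unsolved Problems in Mathematical Systems and Control Theory*, Princeton University Press, 2004.

[9] B. P. Ingalls, E. D. Sontag and Y. Wang, Measurement to error stability: a notion of partial detectability for nonlinear systems, arXiv:math/0202098.

[10] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[11] M. Krichman, E. D. Sontag and Y. Wang, Input-output-to-state stability, *SIAM J. Control Optim.* 39 (2001).

[12] S. N. Krishna, A. Kumar, F. Somenzi, B. Touri and A. Trivedi, The reach-avoid problem for constant-rate multi-mode systems, arXiv:1707.04151.

[13] M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[14] H. Rogers, *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, 1967.

[15] A. R. Teel and L. Praly, A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions, *ESAIM Control Optim. Calc. Var.* 5 (2000), 313–367.
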